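# SUNDIAL: How Much Information Does a Shared Prior Overlook in Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In regularization-based personalized federated learning (PFL), each client minimizes its own loss plus a penalty sent by the server. This is maximum a posteriori (MAP) estimation under a shared prior. Shi et al. argued that such a prior overlooks information about the client, and proposed to personalize it. We determine what this information is worth by comparing the best shared prior with the Bayes rule.

In linear regression with a common Gaussian feature distribution, it is asymptotically worth nothing. For every bounded population of client models and in every dimension, least squares with one fixed penalty attains the Bayes risk, up to arbitrarily small changes in the sample size and noise level. We assume no independence, log-concavity or sparsity, and the penalty does not depend on the design matrix.

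In an arbitrary dominated model, the best shared prior has at most twice the Bayes risk under squared loss. The factor two is sharp in linear regression when feature covariances vary across clients, and a prior personalized by the covariance alone removes it. Our priors are nonconvex, and we make no claim of computational efficiency.

## 1 Introduction

Federated learning (FL) [2] trains models on data that stay with the clients. When clients differ, one model serves them poorly, so PFL gives each client its own. Per-FedAvg [4] learns a common starting point for fine-tuning. pFedMe [3] learns a common quadratic penalty.

Shi et al. [1] read the penalty as a prior. Their framework pFedBreD starts from a hierarchical Bayesian model and replaces posterior integration by a local MAP problem. They argue that a prior shared by all clients overlooks information about the client who receives it. They therefore move the prior mean using local data, and report higher accuracy.

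Two questions remain open. 1) How much is overlooked? A gain over one shared prior might also be available from a better shared prior, and a convergence analysis cannot rule this out. 2) Which information is overlooked? Clients differ in their true models, their feature distributions and their realized samples, and a prior may need only some of these.

We answer both by comparing the best shared prior, of any shape, with the full Bayes rule. Our contributions are as follows:

- **Different models cost nothing.** If clients share a Gaussian feature distribution, one prior makes regularized least squares asymptotically Bayes optimal, for every bounded population and uniformly in the dimension (Theorem 1).
- **The loss is never more than a factor of two.** This holds under squared loss for arbitrary likelihoods, sample sizes and feature distributions (Theorem 2).
- **Different features can cost the full factor of two.** This happens with equal sample sizes and equal noise. A prior that depends only on the client's feature covariance recovers the loss (Theorem 3).

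Theorem 1 is the main result. To our knowledge, earlier results matching regularized regression with Bayes either let the penalty depend on the design matrix or require a special population, such as one with independent coordinates.

## 2 Related Works

**Regularization.** Chen et al. [5] study minimax rates for PFL when client models lie near a common center. Denevi et al. [6] let the center of a quadratic penalty depend on side information and compare it with a fixed center. We compare against all shared penalties, separately for each population.

**MAP versus Bayes.** In Gaussian denoising, every posterior mean is a penalized least squares estimator [7]. The extension to regression [8] uses a penalty that depends on the design, so it is a personalized prior in our terms. Advani and Ganguli [9] derive design-independent penalties for i.i.d. log-concave coordinates. Celentano and Montanari [10] show that convex penalties generally fall short for other i.i.d. populations. Okudo and Yano [12] match MAP estimates with posterior means in fixed dimension. Burger and Lucka [13] show that MAP is a Bayes rule for a suitable Bregman loss.

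**Mean-Field Free Energies.** For i.i.d. coordinates, Celentano et al. [11] prove that the Thouless–Anderson–Palmer (TAP) free energy has a local minimizer that approximates the posterior marginals. We need global minimizers and arbitrary populations. We borrow from the generalized TAP approach to spin glasses [14, 15] the idea that the free energy of a low-overlap cloud concentrates uniformly over its center. Lemma 1 is a decorrelation argument in the style of [16, 17]. Lemma 2 uses held-out samples in the spirit of Schwartz's tests [18].

**Projections and Sampling.** Lemmas 4 and 5 are a localized form of the Davies–Falconer "digital sundial" [19, 20], and we prove the version we need. Theorem 2 is a short application of the Poisson functional representation [21, 22]. The exchange inequality in Theorem 3 is the two-point case of cyclical monotonicity, as used in mechanism design [23].

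## 3 Preliminary

**Hierarchical Model.** A client has a model $\theta\in\mathbb R^d$ drawn from a population $\pi$. Independently, it has a feature covariance $\Sigma\succ0$, which it knows. It observes
$$y=X\theta+\sigma\xi,$$
where the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors and $\xi\sim N(0,I_n)$ is independent noise. Its local loss is $f(u)=\|y-Xu\|^2/(2\sigma^2)$.

**Shared Prior and Local-MAP.** A *shared prior* is a fixed function $R:\mathbb R^d\to(-\infty,\infty]$, not identically infinite. Its support is the set where it is finite. It may depend on $\pi$, $n$, $\sigma$ and the law of $\Sigma$, but on nothing drawn for the client. A *Local-MAP rule* is a measurable choice
$$\hat\theta\in\arg\min_u\{f(u)+R(u)\}.\tag{1}$$
The local problem of [1] with an unpersonalized mean $w$ is the case $R=\lambda\mathcal D_{g^*}(\cdot,w)$. All our bounds hold however ties are broken.

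**Risk.** We use the excess prediction error $\mathrm{Risk}(R)=\mathbf E\|\hat\theta-\theta\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$. For a fixed $\Sigma$, the smallest risk of any estimator is the Bayes risk
$$\mathcal B_\Sigma(n,\sigma)=\mathbf E\big\|\mathbf E[\theta\mid X,y]-\theta\big\|_\Sigma^2 .$$
It is nonincreasing in $n$ and nondecreasing in $\sigma$.

## 4 Methodology

Suppose all clients share $\Sigma$. After a linear change of variables, $\Sigma=I$. We assume that $\pi$ is supported on the unit ball.

Let $\pi_n$ be the posterior, and write $m_\nu$ and $V_\nu$ for the mean and covariance of a distribution $\nu$. Since $f$ is quadratic,
$$\mathbf{KL}(\nu\|\pi_n)=\log\!\int e^{-f}d\pi+f(m_\nu)+\mathbf{KL}(\nu\|\pi)+\frac{\operatorname{tr}(XV_\nu X^\top)}{2\sigma^2}.\tag{2}$$
Minimizing the last two terms over all $\nu$ with mean $u$ gives a penalty whose Local-MAP is the posterior mean. This penalty cannot be shared, because the last term depends on $X$.

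**Framework: Averaging Out the Design.** The minimizing $\nu$ adapts to $X$, so we minimize first and average afterwards. Let $\rho=1/(nd)$, and let $\mathcal N$ be a $\rho$-net inside the unit ball with $|\mathcal N|\le(3nd)^d$. For $u\in\mathcal N$ and parameters $\tau,\kappa>0$, define
$$\mathcal P_u=\{\nu:\ \mathbf{KL}(\nu\|\pi)<\infty,\ \|m_\nu-u\|\le\rho,\ V_\nu\preceq\tau I\},$$
$$\Gamma_u(X)=\inf_{\nu\in\mathcal P_u}\Big\{\mathbf{KL}(\nu\|\pi)-\kappa\operatorname{tr}V_\nu+\frac{\operatorname{tr}(XV_\nu X^\top)}{2\sigma^2}\Big\},\qquad R(u)=\mathbf E\,\Gamma_u(X).\tag{3}$$
Set $R=\infty$ outside $\mathcal N$ and wherever $\mathcal P_u$ is empty. The constraint $V_\nu\preceq\tau I$ makes $\Gamma_u$ concentrate strongly enough for a union bound over the net.

**Strategy: Rewarding Spread.** Averaging perturbs the objective by $o(n)$. A distribution within divergence $o(n)$ of the posterior can still have a very different mean. The reward $\kappa\operatorname{tr}V_\nu$ deals with this. The posterior has very little mass beyond its typical distance from a suitable center, so a nearby distribution can move its mean only by losing spread.

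**Strategy: Prescribing Shadows.** When $d\gg n$, the net is too large. In this regime, interpolating the data costs little. We choose an accurate point $T$ in the solution set
$$\mathcal L=\{u:Xu=y\}.$$
We then build one set that almost every client's solution set meets only near that client's $T$, up to an event of arbitrarily small probability. As with a digital sundial, what a client finds in the set depends on the direction from which it looks.

## 5 Framework Design

**Framework.** Algorithm 1 combines the two constructions. The threshold $\alpha$ depends only on $\varepsilon$ and $\sigma$.

> **Algorithm 1.** Local-MAP with one shared prior
>
> **Input:** $\pi,n,\sigma,\varepsilon$.
> 1. If $d\le\alpha n$, the server forms $R$ by Eq. (3), with the parameters of Lemma 6.
> 2. Otherwise, it applies Lemma 7 to the rule of Lemma 8. It sets $R=0$ on the resulting finite set and $R=\infty$ elsewhere.
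> 3. The server sends $R$ to all clients, and each solves Eq. (1).

**Risk Analysis.** The proofs are in Appendix A.

**Theorem 1 (Common features).** *For every $\varepsilon\in(0,1)$ and $\sigma>0$ there is $n_0$ with the following property. Let $n\ge n_0$. Let $d$ and the common covariance $\Sigma$ be arbitrary, and let $\pi$ be any distribution on $\{\|\theta\|_\Sigma\le1\}$. Then some finitely supported shared prior satisfies*
$$\mathrm{Risk}(R)\le\mathcal B_\Sigma\big(\lceil(1-\varepsilon)n\rceil,(1+\varepsilon)\sigma\big)+\varepsilon .$$

**Theorem 2 (Arbitrary clients).** *Let $\theta\sim\pi$, and let a client's data $D$ have a jointly measurable density $p(D\mid\theta)$ with respect to a $\sigma$-finite measure. Put $f=-\log p(D\mid\cdot)$. Measure error by $\|u-\theta\|_Q^2$, where $Q=Q(D)\succeq0$ and $\mathbf E\|\theta\|_Q^2<\infty$. Then there is a countably supported shared prior whose Local-MAP exists and is unique almost surely, and whose risk is at most twice the Bayes risk.*

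Here $D$ may include the client's sample size, noise level and feature distribution.

**Theorem 3 (The factor two is sharp).** *For every $\varepsilon\in(0,1)$ there are $\sigma,\beta>0$ and an integer $A$ such that the following holds for all large $d$, with $n=Ad$. There are a population $\pi$ and a distribution of diagonal covariances, with $\|\theta\|_\Sigma\le1$, for which:*

1. *every shared prior has risk at least $(2-\varepsilon)\beta$;*
2. *some priors $R_\Sigma$, depending on the client only through $\Sigma$, have risk at most $\beta$. In particular, the Bayes risk is at most $\beta$.*

**Remark 1.** Consider a sequence of problems with $n\to\infty$. Suppose $\mathcal B_\Sigma(\lceil sn\rceil,\sigma')$ converges to a function that is continuous at $(s,\sigma')=(1,\sigma)$. Then Theorem 1 says that the best shared prior has exactly the limiting Bayes risk. The slack matters only where this limit jumps.

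## 6 Analysis

**Analysis of the Overlooked Information.** By Theorems 2 and 3, the worst-case ratio between the risk of the best shared prior and the Bayes risk is exactly two. Since $\beta$ does not depend on $d$, the gap persists as $n\to\infty$.

Theorem 1 can also be applied to each client type separately. It then shows that a prior depending only on $(\Sigma,n,\sigma)$ is optimal, up to the stated slack. In Gaussian linear regression, the prior needs neither the client's labels nor its realized features.

**Analysis of Meta-Step Strategies.** The implementations in [1] use a Gaussian prior with mean $w-\eta\nabla\Phi(w)$, where $\Phi$ is the loss, its Moreau envelope, or their sum. In linear regression with a fixed $w$, all three estimators are affine in $y$ given $X$. The best affine estimator is Local-MAP under the shared Gaussian prior with the mean and covariance of $\pi$. These strategies therefore cannot beat the best shared prior in this model. The gain in Theorem 3 requires a nonlinear estimator.

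## 7 Conclusion and Discussion

**Conclusion.** Under squared loss, the information overlooked by the best shared prior is worth at most a factor of two, and this is sharp. In Gaussian linear regression, differences between client models cause no asymptotic loss, while differences between feature covariances can cause all of it.

**Limitations and Future Work.** The priors are built from the population and can have very large supports. We do not bound the number of clients needed to learn them or the time needed to use them. Theorem 1 has an additive error and a large $n_0$. Theorem 3 uses ill-conditioned covariances and a common regularization strength. We leave open whether Theorem 1 extends to generalized linear models with a suitably modified loss.

## References

[1] M. Shi, Y. Zhou, K. Wang, H. Zhang, S. Huang, Q. Ye, J. Lv. PRIOR: Personalized prior for reactivating the information overlooked in federated learning. NeurIPS, 2023.

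[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] C. T. Dinh, N. H. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

[4] A. Fallah, A. Mokhtari, A. Ozdaglar. Personalized federated learning: A meta-learning approach. arXiv:2002.07948.

[5] S. Chen, Q. Zheng, Q. Long, W. Su. Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? JMLR, 2023.

[6] G. Denevi, M. Pontil, C. Ciliberto. The advantage of conditional meta-learning for biased regularization and fine tuning. NeurIPS, 2020.

[7] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? IEEE Trans. Signal Process., 2011.

[8] R. Gribonval, P. Machart. Reconciling "priors" & "priors" without prejudice? NeurIPS, 2013.

[9] M. Advani, S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. NeurIPS, 2016.

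[10] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist., 2022.

[11] M. Celentano, Z. Fan, L. Lin, S. Mei. Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models. Preprint, 2023.

[12] M. Okudo, K. Yano. Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. arXiv:2312.09586.

[13] M. Burger, F. Lucka. Maximum-a-posteriori estimates in linear inverse problems with log-concave priors are proper Bayes estimators. arXiv:1402.5297.

[14] E. Subag. Free energy landscapes in spherical spin glasses. Duke Math. J., 2024.

[15] W.-K. Chen, D. Panchenko, E. Subag. The generalized TAP free energy. Comm. Pure Appl. Math., 2023.

[16] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[17] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans. Inf. Theory, 2019.

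[18] L. Schwartz. On Bayes procedures. Z. Wahrsch. Verw. Gebiete, 1965.

[19] R. O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. Proc. Cambridge Philos. Soc., 1952.

[20] K. Falconer. Sets with prescribed projections and Nikodym sets. Proc. London Math. Soc., 1986.

[21] C. Maddison, D. Tarlow, T. Minka. A\* sampling. NeurIPS, 2014.

[22] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[23] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. J. Math. Econom., 1987.

[24] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[25] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[26] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

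## Appendix A. Details of Theorems

### A.1 Proof Sketch

Lemmas 1–3 give Lemma 6, which proves Theorem 1 for $d\le\alpha n$. Lemmas 4 and 5 give Lemma 7, which combines with Lemma 8 to cover $d>\alpha n$. Theorem 2 is proved separately. Theorem 3 compares clients that differ in one coordinate.

### A.2 Related Notations and Assumptions

In Lemmas 1–8, $\Sigma=I$ and $\pi$ is supported on the unit ball. Let $\pi_t$ be the posterior given the first $t$ samples, with mean $m_t$ and covariance $V_t$. The Bayes risks $b_t=\mathbf E\operatorname{tr}V_t$ satisfy $1\ge b_0\ge b_1\ge\dots\ge0$. Define
$$\mathcal F(\nu)=\mathbf{KL}(\nu\|\pi_n)-\kappa\operatorname{tr}V_\nu .$$

Lemmas 1–3 and 6 hold for the following wider class of features. In them, $C$ denotes constants depending only on $\sigma$ and $L$.

**Assumption 1.** The rows of $X$ are independent copies of $x=\Psi(g)$, where $g$ is a standard Gaussian vector, $\Psi$ is $L$-Lipschitz, $\mathbf Ex=0$ and $\mathbf Exx^\top=I$.

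### A.3 Basic Propositions

**Proposition 1 (Variational inequality [24]).** For probability measures $\nu,\mu$ and bounded measurable $\varphi$,
$$\int\varphi\,d\nu\le\mathbf{KL}(\nu\|\mu)+\log\int e^\varphi d\mu .$$

**Proposition 2 (Gaussian concentration [24]).** If $F$ is $K$-Lipschitz, then $\mathbf P(|F(g)-\mathbf EF(g)|>s)\le2e^{-s^2/(2K^2)}$.

Integrating this bound has two consequences. First, any $M$ such functions satisfy
$$\mathbf E\max_i|F_i-\mathbf EF_i|^2\le2K^2\log(2eM).$$
Second, Assumption 1 gives $\mathbf E\langle x,v\rangle^4\le16L^4\|v\|^4$. By Minkowski's inequality, $\mathbf E(x^\top Vx)^2\le16L^4(\operatorname{tr}V)^2$ for every $V\succeq0$.

**Proposition 3 (Gaussian matrices [25, 26]).** Let $G$ be a standard Gaussian $a\times b$ matrix, with $a\ge b$. With probability at least $1-2e^{-s^2/2}$, all its singular values are within $\sqrt b+s$ of $\sqrt a$. For a fixed unit vector $v$, the variable $1/(v^\top(G^\top G)^{-1}v)$ has law $\chi^2_{a-b+1}$.

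### A.4 General Lemmas

**Lemma 1 (Flat posteriors).** $\mathbf E\operatorname{tr}V_t^2\le C(b_t-b_{t+1})$.

*Proof.* Condition on the first $t$ samples, and write $V=V_t$, so that $\operatorname{tr}V\le1$. Let $x$ be the next feature vector, and put $P=x^\top V^2x$ and $Q=\sigma^2+x^\top Vx$. Given $x$, the estimator
$$m_t+Vx\,(y_{t+1}-\langle x,m_t\rangle)/Q$$
has mean squared error $\operatorname{tr}V-P/Q$. Hence $b_t-b_{t+1}\ge\mathbf E[P/Q]$.

By Proposition 2 and Cauchy–Schwarz, $\mathbf E_x[PQ]\le C\operatorname{tr}V^2$. Also,
$$(\operatorname{tr}V^2)^2=(\mathbf E_xP)^2\le\mathbf E_x[P/Q]\,\mathbf E_x[PQ].$$
Thus $\operatorname{tr}V^2\le C\,\mathbf E_x[P/Q]$. Take expectations. ∎

**Lemma 2 (Spread reward).** *For $1\le k\le n$ there is a function $\Lambda$ of the data such that*
$$\mathcal F(\nu)\ge\kappa\|m_\nu-m_{n-k}\|^2-\Lambda\quad\text{for all }\nu\ll\pi,\qquad \mathbf E\Lambda\le\kappa b_{n-k}+C\kappa^2/k .$$
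*Moreover, $\mathbf E\mathcal F(\pi_t)\le C(n-t)-\kappa b_t$ for every $t\le n$.*

*Proof.* Write $m=m_{n-k}$, and set $\Lambda=\log\int e^{\kappa\|v-m\|^2}\pi_n(dv)$. The first inequality follows from Proposition 1, because
$$\int\|v-m\|^2\nu(dv)=\operatorname{tr}V_\nu+\|m_\nu-m\|^2 .$$

For $j>n-k$, let $r_j=(y_j-\langle x_j,m\rangle)^2$, and put $\hat v=k^{-1}\sum_{j>n-k}r_j-\sigma^2$. Given $\theta$ and the first $n-k$ samples, the $r_j$ are independent and nonnegative. They have mean $\sigma^2+\|\theta-m\|^2$ and second moment at most $C$. The bound $e^{-s}\le1-s+s^2/2$ for $s\ge0$ therefore gives
$$\mathbf E\exp\{\kappa(\|\theta-m\|^2-\hat v)\}\le e^{C\kappa^2/k}.$$
Conditioning on all the data shows that the left side equals $\mathbf Ee^{\Lambda-\kappa\hat v}$. Jensen's inequality and $\mathbf E\hat v=b_{n-k}$ give the bound on $\mathbf E\Lambda$.

Finally, let $\varphi(v)=\sum_{t<j\le n}(y_j-\langle x_j,v\rangle)^2/(2\sigma^2)\ge0$. Then
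$$\mathbf{KL}(\pi_t\|\pi_n)=\int\varphi\,d\pi_t+\log\int e^{-\varphi}d\pi_t\le\int\varphi\,d\pi_t .$$
The features and noises with $j>t$ are independent of $(\theta,\pi_t)$. So the right side has mean at most $(n-t)(\sigma^2+4)/(2\sigma^2)$. ∎

**Lemma 3 (Uniform design averaging).** *Let $R$ be given by Eq. (3), and put $d_*=d\log(3nd)$. There is a random $\Delta\ge0$ such that every $u$ in the support of $R$ satisfies*
$$\Big|\inf_{\nu\in\mathcal P_u}\mathcal F(\nu)-\log\!\int e^{-f}d\pi-f(u)-R(u)\Big|\le\Delta,\qquad \mathbf E\Delta\le C\big(1+\tau d_*+\sqrt{n\tau d_*}\big).$$

*Proof.* Put $a(\nu)=\mathbf{KL}(\nu\|\pi)-\kappa\operatorname{tr}V_\nu$ and $a_u=\inf_{\mathcal P_u}a\ge-\kappa$. Then
$$Q_u(X):=\sqrt{\Gamma_u(X)-a_u}=\inf_{\nu\in\mathcal P_u}\sqrt{a(\nu)-a_u+\|XV_\nu^{1/2}\|_F^2/(2\sigma^2)} .$$
Each function in this infimum is $\sqrt{\tau/(2\sigma^2)}$-Lipschitz in the Frobenius norm, so $Q_u$ is too. Choosing $\nu$ with $a(\nu)$ arbitrarily close to $a_u$ shows that $\mathbf EQ_u^2\le n/(2\sigma^2)$.

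Let $Y=\max_u|Q_u-\mathbf EQ_u|$. Proposition 2 gives $\mathbf EY^2\le C\tau d_*$. Furthermore,
$$|\Gamma_u(X)-R(u)|=|Q_u^2-\mathbf EQ_u^2|\le Y^2+C\sqrt n\,Y+\mathbf EY^2 .$$
For $\nu\in\mathcal P_u$, we also have
$$|f(u)-f(m_\nu)|\le\rho\|X\|_F(\|y\|+\|X\|_F)/\sigma^2,$$
and the right side has mean at most $C$. Let $\Delta$ be the sum of the two right sides, and apply Eq. (2). ∎

For the next lemma, write $P_s(p,t)=p+st$ for $(p,t)\in\mathbb R^2$, and let $|\cdot|$ denote Lebesgue measure on $\mathbb R$.

**Lemma 4 (Venetian blinds).** *Let $I$ be a compact interval and $c\in\mathbb R$. For every small $r>0$ there is a compact set $K_r$, contained in the $r$-neighborhood of $I\times\{0\}$, such that*
$$P_sK_r\supseteq I\ \text{ for }s\ge c,\qquad |P_sK_r|<r\ \text{ for }s\in[-1/r,c-r].$$

*Proof.* Put $v_a=(-a,1)/(c-a)$ for $a<c$, and $v_{-\infty}=(1,0)$. Then $P_sv_a=(s-a)/(c-a)$. For $s\ge c$, this is at least $1$ and is nondecreasing in $a$.

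An *$a$-blind* is a finite union of segments $z_i+[0,l_i]v_a$ with $\sum_il_i=|I|$. Thus $I\times\{0\}$ is a $(-\infty)$-blind. To turn an $a$-blind into an $a'$-blind, with $a<a'<c$, cut it into pieces $z+[0,l]v_a$ and replace each by $z+[0,l]v_{a'}$. Projections with $s\ge c$ can only grow. If the pieces are short enough, the new blind lies in any prescribed neighborhood of the old one.

Choose $\gamma>0$ with $|I|\gamma<r^2/2$, and a $\gamma$-net $a_1<\dots<a_M$ of $[-1/r,c-r]$. When $|s-a_j|\le\gamma$, an $a_j$-blind has projection of measure at most $|I|\gamma/r<r/2$. The blind has finitely many segments, so some open neighborhood of it has projections of measure less than $r$ for all these $s$.

Turn successively to $a_1,\dots,a_M$. At each step, stay inside the $r$-neighborhood of $I\times\{0\}$ and inside all neighborhoods chosen earlier. The last blind is $K_r$. ∎

Now let $n<d$, and suppose $(X,y)$ has a Lebesgue density. Almost surely the solution set has a unique representation
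$$\mathcal L=\{(p,q)\in\mathbb R^n\times\mathbb R^{d-n}:\ p+Sq=z\}.$$
The pair $(S,z)$ also has a density, as one sees by conditioning on the first $n$ columns of $X$. The *shadow* $\mathrm{Sh}(W)$ of a set $W\subseteq\mathbb R^d$ is the set of pairs $(S,z)$ whose solution set meets $W$.

**Lemma 5 (Prescribed shadows).** *Let $U\subseteq\mathbb R^d$ be open, and let $E\subseteq\mathrm{Sh}(U)$ be Borel. For every $\delta>0$ there is a compact $W\subseteq U$ with $\mathbf P(E\,\triangle\,\mathrm{Sh}(W))<\delta$.*

*Proof.* Call $E$ *printable* if this conclusion holds for every $\delta$. Printable sets are closed under finite unions and limits in probability. A *plate* is a set $Q\times\{q\}\subseteq U$, where $Q=Q_1\times\dots\times Q_n$ is a compact box. Its shadow $\{z-Sq\in Q\}$ is printable.

*Step 1: reduction to plates.* The shadow of an open set $O\subseteq U$ is the union of the shadows of the rational plates inside $O$. Indeed, if $\mathcal L$ meets $O$, it meets $O$ at a point with rational $q$. The shadow of a compact set is the decreasing intersection of the shadows of its open $r$-neighborhoods. Hence every printable set is a limit in probability of finite unions of shadows of plates.

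*Step 2: if $E$ is printable, so is $E\cap\{S_{ij}\ge c\}$.* By Step 1, we may assume that $E$ is the shadow of a plate $Q\times\{q\}$. Apply Lemma 4 with $I=Q_i$, and set
$$W_r=\{(p,q+te_j):\ (p_i,t)\in K_r,\ \ p_k\in Q_k\text{ for }k\ne i\}.$$
This lies in $U$ for small $r$. Put $\bar z=z-Sq$. Then $(S,z)\in\mathrm{Sh}(W_r)$ exactly when some $(p_i,t)\in K_r$ satisfies
$$p_i+S_{ij}t=\bar z_i,\qquad \bar z_k-S_{kj}t\in Q_k\quad(k\ne i).$$
Here $|t|\le r$. Let $r\to0$, and consider three cases.

- If $\bar z\notin Q$, the condition eventually fails.
- If $\bar z\in\operatorname{int}Q$ and $S_{ij}\ge c$, the condition eventually holds, by Lemma 4.
- If $S_{ij}<c$, the condition eventually confines $\bar z_i$ to a set of measure less than $r$ that depends only on $S$. Its conditional probability given $S$ tends to zero.

The event $\bar z\in\partial Q$ is null. By dominated convergence, $\mathrm{Sh}(W_r)$ converges in probability to $E\cap\{S_{ij}\ge c\}$. The reflection $t\mapsto-t$ handles $\{S_{ij}\le c\}$ in the same way.

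*Step 3: Borel sets.* Fix a plate, and use the coordinates $(S,z-Sq)$ on its shadow. Repeating Step 2 for smaller plates shows that every box inside this shadow is printable. Finite unions of boxes approximate every Borel subset in probability. Finally, $\mathrm{Sh}(U)$ is a countable union of shadows of plates. ∎

### A.5 Supporting Lemmas

**Lemma 6 (Moderate dimension).** *Fix $\varepsilon\in(0,1)$ and $\alpha>0$, and let Assumption 1 hold. Suppose $n\ge n_0(\varepsilon,\alpha,\sigma,L)$ and $d\le\alpha n$. Then the prior in Eq. (3), with $\tau=n^{-1/3}$ and a suitable $\kappa$, has $\mathrm{Risk}(R)\le b_{\lceil(1-\varepsilon)n\rceil}+\varepsilon$.*

*Proof.* Fix $\eta\in(0,1/2)$, and put $k_j=\lfloor\varepsilon\eta^{2j}n\rfloor$ for $0\le j\le\lceil1/\eta\rceil$. The nonnegative differences $b_{n-k_j}-b_{n-k_{j+1}}$ sum to at most $1$. So some consecutive pair $k=k_j$, $\ell=k_{j+1}$ satisfies
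$$b_{n-k}-b_{n-\ell}\le\eta .$$
Set $\kappa=\eta k$. For large $n$, each of $k,\ell,\kappa$ is at least $n$ times a positive constant depending on $\varepsilon$ and $\eta$. Also $\ell/\kappa\le\eta+o(1)$. Here and below, $o(1)$ is uniform in $\pi$ and in $d\le\alpha n$.

Choose $t$ with $n-2\ell\le t<n-\ell$ and $b_t-b_{t+1}\le1/\ell$. Let $\mathcal G$ be the event $V_t\preceq\tau I$. Lemma 1 and Markov's inequality give
$$\mathbf P(\mathcal G^c)\le C/(\ell\tau^2)=o(1).$$
The density $d\pi_t/d\pi$ is bounded, so on $\mathcal G$ the posterior $\pi_t$ belongs to some $\mathcal P_u$. In particular, the support of $R$ is nonempty.

On $\mathcal G$, Lemma 3 and the minimality of $\hat\theta$ give
$$\inf_{\nu\in\mathcal P_{\hat\theta}}\mathcal F(\nu)\le\mathcal F(\pi_t)+2\Delta .$$
By Lemma 2, the left side is at least $\kappa(\|\hat\theta-m_{n-k}\|^2-4\rho)-\Lambda$. Therefore, on $\mathcal G$,
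$$\|\hat\theta-m_{n-k}\|^2\le\frac{\Lambda+\mathcal F(\pi_t)+2\Delta}{\kappa}+4\rho .$$
The right side is always nonnegative by Lemma 2, and the left side never exceeds $4$. Taking expectations and using Lemma 2 again,
$$\mathbf E\|\hat\theta-m_{n-k}\|^2\le4\mathbf P(\mathcal G^c)+(b_{n-k}-b_t)+\frac{C\kappa}{k}+\frac{C\ell}{\kappa}+\frac{2\mathbf E\Delta}{\kappa}+4\rho .$$
We have $b_t\ge b_{n-\ell}$, and Lemma 3 gives $\mathbf E\Delta=O(n^{5/6}\sqrt{\log n})$. So the right side is at most $C\eta+o(1)$.

The triangle inequality now gives
$$\sqrt{\mathrm{Risk}(R)}\le\sqrt{b_{n-k}}+\sqrt{C\eta+o(1)} .$$
Since $n-k\ge\lceil(1-\varepsilon)n\rceil$ and $b_{n-k}\le1$, it suffices to take $\eta$ small and then $n$ large. ∎

**Lemma 7 (Interpolating rules are limits of Local-MAP).** *Let $n<d$, and let $(X,y)$ have a density. Let $T$ be a Borel function of $\mathcal L$ with $T\in\mathcal L$ and $\mathbf E\|T\|^2<\infty$. For every $\delta>0$ there is a nonempty finite set $W$ such that least squares over $W$ satisfies $\mathbf E\|\hat\theta-T\|^2\le\delta$.*

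*Proof.* Choose $M$ with $\mathbf P(\|T\|\le M)>1/2$ and
$$\mathbf E\big[(2\|T\|+1)^2;\ \|T\|>M\big]\le\delta/3 .$$
Choose $r\in(0,1]$ with $4r^2\le\delta/3$. Cover the ball of radius $M$ by open balls $U_1,\dots,U_J$ of radius $r$ centered in it. Partition $\{\|T\|\le M\}$ into Borel sets $E_j$ on which $T\in U_j$. Then $E_j\subseteq\mathrm{Sh}(U_j)$.

Given $\gamma>0$, Lemma 5 provides compact sets $W_j\subseteq U_j$ with the following property. Outside an event of probability $\gamma$, on $E_j$ the solution set meets $W_j$ and no other $W_i$. For such data, $f$ vanishes somewhere on $W_j$ and is bounded away from zero on the other $W_i$.

Let $W$ be a union of finite nets of the sets $W_j$. For each such data point, all minimizers over $W$ lie in $U_j$ once the nets are fine enough. Hence some fixed choice of nets gives $\|\hat\theta-T\|\le2r$ on $\{\|T\|\le M\}$, outside an event of probability $2\gamma$. Since $\|\hat\theta\|\le M+1$ always,
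$$\mathbf E\|\hat\theta-T\|^2\le\delta/3+4r^2+2\gamma(2M+1)^2 .$$
For small $\gamma$, this is at most $\delta$ and $W$ is nonempty. ∎

**Lemma 8 (A nearly Bayes interpolating rule).** *Let the features be standard Gaussian. There is $\alpha=\alpha(\varepsilon,\sigma)>1$ such that, whenever $d>\alpha n$, some Borel function $T$ of $\mathcal L$ satisfies $T\in\mathcal L$ and*
$$\mathbf E\|T-\theta\|^2\le\mathcal B_I(n,(1+\varepsilon)\sigma)+\varepsilon/2 .$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the row space of $X$, and let
$$\tilde\theta=X^+y=\Pi\theta+\sigma X^+\xi .$$
Both are functions of $\mathcal L=\tilde\theta+\ker\Pi$. Put $d'=d-n+1$. Let $g\sim N(0,I_d)$ and $\chi\sim\chi^2_{d'}$ be independent of each other and of everything else.

The pairs $(\Pi,X^+\xi)$ and $(\Pi,\Pi g/\sqrt\chi)$ have the same law. Both are rotation invariant and have their vector in the range of $\Pi$, so each law is determined by the law of the vector's length. These lengths agree in law by Proposition 3. In particular, $\mathbf E\|X^+\xi\|^2=n/(d'-2)$.

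Let $\theta^\circ=\Pi\theta+\sigma\Pi g/\sqrt{d'}$. By convexity, the divergence of the law of $(\theta,\Pi,\theta^\circ)$ from that of $(\theta,\Pi,\tilde\theta)$ is at most
$$\frac n2\,\mathbf E\Big[\frac\chi{d'}-1+\log\frac{d'}\chi\Big]\le\frac n2\log\frac{d'}{d'-2}\le\frac n{d'-2}.$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{n/(d'-2)}$.

Let $\psi(\Pi,\theta^\circ)=\mathbf E[\theta\mid\Pi,\theta^\circ]$, chosen to take values in the unit ball. It equals $\mathbf E[\theta\mid X,\theta^\circ]$, because $X$ is independent of $(\theta,\theta^\circ)$ given $\Pi$.

Given $X$, the vector $X\theta^\circ$ is $X\theta$ plus Gaussian noise of covariance $\sigma^2XX^\top/d'$. When $\|X\|\le(1+\varepsilon)\sqrt{d'}$, adding independent Gaussian noise turns it into regression labels with noise level $(1+\varepsilon)\sigma$. Use the Bayes rule for those labels on this event, and the estimate $0$ otherwise. Since $\psi$ is at least as good,
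$$\mathbf E\|\psi(\Pi,\theta^\circ)-\theta\|^2\le\mathcal B_I(n,(1+\varepsilon)\sigma)+\mathbf P\big(\|X\|>(1+\varepsilon)\sqrt{d'}\big).$$

Define $T=\tilde\theta+(I-\Pi)\psi(\Pi,\tilde\theta)\in\mathcal L$. By orthogonality,
$$\|T-\theta\|^2\le\sigma^2\|X^+\xi\|^2+\|\psi(\Pi,\tilde\theta)-\theta\|^2 .$$
Its mean therefore exceeds $\mathcal B_I(n,(1+\varepsilon)\sigma)$ by at most
$$\frac{\sigma^2n}{d'-2}+4\sqrt{\frac n{d'-2}}+\mathbf P\big(\|X\|>(1+\varepsilon)\sqrt{d'}\big).$$
By Proposition 3, this tends to zero as $d/n\to\infty$, uniformly in $n\ge1$. ∎

### A.6 Proof of Theorems

#### A.6.1 Proof of Theorem 1

Replace $\theta$ by $\Sigma^{1/2}\theta$ and $X$ by $X\Sigma^{-1/2}$, so that $\Sigma=I$. Take $\alpha$ from Lemma 8, and then $n_0$ from Lemma 6 with $L=1$.

If $d\le\alpha n$, apply Lemma 6. If $d>\alpha n$, apply Lemma 7 to the rule of Lemma 8. For small $\delta$, the triangle inequality gives risk at most $\mathcal B_I(n,(1+\varepsilon)\sigma)+\varepsilon$. In both cases, monotonicity of the Bayes risk completes the proof. ∎

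#### A.6.2 Proof of Theorem 2

Draw $u_1,u_2,\dots$ independently from $\pi$. Let $T_1<T_2<\dots$ be the arrival times of an independent unit-rate Poisson process. All of these are independent of the client. Define
$$R(u)=\min\{\log T_j:\ u_j=u\},\qquad\min\emptyset=\infty .$$

For almost every $D$, the posterior $\pi_D$ has a density $r\propto p(D\mid\cdot)$ with respect to $\pi$. Minimizing $f+R$ amounts to minimizing $T_j/r(u_j)$ over $j$.

The points $(u_j,T_j)$ form a Poisson process with intensity $\pi\otimes\mathrm{Leb}$. So the points $(u_j,T_j/r(u_j))$ with $r(u_j)>0$ form a Poisson process whose intensity on $E\times[0,s]$ is $s\int_Er\,d\pi=s\,\pi_D(E)$. This process almost surely has a unique first point, and the location of that point has law $\pi_D$.

Given $D$, the vectors $\hat\theta$ and $\theta$ are thus independent draws from $\pi_D$. Their expected squared $Q$-distance is twice the posterior variance. Averaged over the draw of $R$, the risk is exactly twice the Bayes risk. By Fubini's theorem, some realization of $R$ has at most this risk and has a unique minimizer for almost every $D$. ∎

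#### A.6.3 Proof of Theorem 3

*Construction.* Let $h$ be large, and put $\underline h=e^{-0.4h}$. An integer $A=A(h)\ge100$ is fixed in Step 2. Let $\theta$ be uniform on $\{\pm1\}^d$, and let $h_1,\dots,h_d$ be independent and uniform on $\{\underline h,h\}$. Set
$$H=\operatorname{diag}(h_j),\qquad\Sigma=H/(hd),\qquad n=Ad,\qquad\sigma^2=A/h .$$
Then $\|\theta\|_\Sigma\le1$. Call coordinate $j$ *weak* if $h_j=\underline h$, and *strong* otherwise. For an independent uniform index $J$,
$$h\cdot\mathrm{Risk}(R)=\mathbf E\,h_J(\hat\theta_J-\theta_J)^2 .\tag{4}$$

We show that Eq. (4) is at least $(1-o(1))\underline h$ for every Local-MAP rule. We may assume that it is at most $\underline h$. In Steps 3 and 4, asymptotic notation refers to $h\to\infty$ and is uniform in $d$ and in the rule.

*Step 1: isolating one coordinate.* Write $X=G\Sigma^{1/2}$, and define
$$\Omega=G^\top G/n,\qquad\zeta=\sqrt n\,(G^\top G)^{-1}G^\top\xi .$$
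Given $G$, we have $\zeta\sim N(0,\Omega^{-1})$. Up to an additive constant,
$$f(u)=\tfrac12\,t(u)^\top\Omega\,t(u),\qquad t(u)=H^{1/2}(u-\theta)-\zeta .$$

Let the *environment* $\omega$ consist of $J$, $G$, the part of $\xi$ orthogonal to the columns of $G$, and all $(h_k,\theta_k,\zeta_k)$ with $k\ne J$. Let the *local state* be
$$\iota=(h_J,\theta_J,Z),\qquad Z=(\Omega\zeta)_J/\sqrt{\Omega_{JJ}} .$$
Gaussian conditioning shows that $Z$ is standard normal given $(\omega,h_J,\theta_J)$. Hence $\iota$ is independent of $\omega$. Together they determine the data.

The quantity $c(u)=\sum_{k\ne J}\Omega_{Jk}t_k(u)$ depends only on $u$ and $\omega$. The Local-MAP objective is therefore $\phi_\iota(u)+R_\omega(u)$, where $R_\omega$ does not depend on $\iota$ and
$$\phi_\iota(u)=\tfrac12\Omega_{JJ}\,t_J(u)^2+t_J(u)\,c(u).$$

*Step 2: the coupling is small.* By Proposition 3, $\mathbf E\zeta_J^2=n/(n-d-1)\le2$. Thus $\mathbf E\|t(u)\|^2/d\le6$ for both $u=\hat\theta$ and $u=\theta$. For these two choices, averaging over $J$ gives
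$$\mathbf E_J\,c(u)^2\le4\|\Omega-I\|^2\,\|t(u)\|^2/d .$$
As $A\to\infty$, Proposition 3 gives $\|\Omega-I\|\to0$ in probability, uniformly in $d$. Hence $c(\hat\theta)$, $c(\theta)$ and $\Omega_{JJ}-1$ tend to zero in probability, uniformly in $d$ and in the rule. So does $\zeta_J-Z$, because
$$\zeta_J=Z/\sqrt{\Omega_{JJ}}+c(\theta)/\Omega_{JJ}.$$
Fix $A$ so large that each of $|c(\hat\theta)|$, $|\Omega_{JJ}-1|$ and $|\zeta_J-Z|$ exceeds $1/h$ with probability at most $e^{-h}$.

*Step 3: weak coordinates cannot shrink.* Draw one environment. Independently, draw three local states from the following conditional laws:

- $\iota^0$, conditioned on $h_J=\underline h$;
- $\iota^\pm$, conditioned on $h_J=h$, $\theta_J=\pm1$ and $\mp Z/\sqrt h\in[0.6,0.7]$.

Let $u^0$ and $u^\pm$ be the resulting estimates. For large $h$, each conditioning event has probability at least $e^{-0.2h}$. The bounds of Step 2 therefore hold in all three states with probability $1-o(1)$. Since Eq. (4) is at most $\underline h$,
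$$\mathbf E(u^\pm_J\mp1)^2\le e^{-0.2h},\qquad\mathbf E(u^0_J-\theta^0_J)^2\le2,$$
where $\theta_J^0$ is the true coordinate in state $\iota^0$. So $u_J^\pm=\pm1+o_P(1)$ and $u_J^0=O_P(1)$.

Add the optimality inequalities for $u^0$ and $u^+$. The terms $R_\omega$ cancel, leaving
$$\phi_{\iota^+}(u^+)-\phi_{\iota^+}(u^0)\le\phi_{\iota^0}(u^+)-\phi_{\iota^0}(u^0).\tag{5}$$
Both $c(u^0)$ and $c(u^+)$ are $o_P(1)$. In state $\iota^0$, the value of $t_J$ is $O_P(1)$ at both points. So the right side of Eq. (5) is $O_P(1)$.

In state $\iota^+$, we have $t_J(u)=\sqrt h\,(u_J-s)+o_P(1)$, where $s=1+Z/\sqrt h\in[0.3,0.4]$. Dividing Eq. (5) by $h$ gives
$$(u^0_J-s)^2\ge(1-s)^2-o_P(1).$$
Up to $o_P(1)$, therefore, $u_J^0\ge1$ or $u_J^0\le-0.2$. The same comparison with $\iota^-$ gives $u_J^0\le-1$ or $u_J^0\ge0.2$. Together these imply $|u_J^0|\ge1-o_P(1)$, and so $\mathbf E(u_J^0)^2\ge1-o(1)$.

*Step 4: weak coordinates cannot be predicted.* In state $\iota^0$, reveal $J$ and all other coordinates of $\theta$ in addition to the data. The conditional mean of $\theta_J^0$ is then
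$$\tanh\Big(\underline h\,\Omega_{JJ}\theta^0_J+\sqrt{\underline h\,\Omega_{JJ}}\;Z\Big),$$
whose second moment is at most $3\underline h^2+\underline h$. The second moment of $u_J^0$ is bounded, so Cauchy–Schwarz gives $\mathbf E[u_J^0\theta_J^0]=o(1)$. Hence $\mathbf E(u_J^0-\theta_J^0)^2\ge2-o(1)$.

A coordinate is weak with probability $1/2$. By Eq. (4),
$$\mathrm{Risk}(R)\ge(1-o(1))\,\underline h/h .$$
Set $\beta=(1+\varepsilon/4)\,\underline h/(2h)$. Since $(2-\varepsilon)\beta\le(1-\varepsilon/4)\,\underline h/h$, part 1 holds for large $h$.

*Step 5: priors that know the covariance.* Let $0<\varepsilon'\le0.01$, $n'=\lceil(1-\varepsilon')n\rceil$ and $\sigma'=(1+\varepsilon')\sigma$. In the problem with $n'$ samples and noise $\sigma'$, estimate each weak coordinate by $0$. Estimate each strong coordinate by the sign of its least squares estimate.

By Proposition 3, the least squares error on a strong coordinate is conditionally a centered Gaussian with variance
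$$\frac{(1+\varepsilon')^2\,n}{h\,\chi^2_{n'-d+1}} .$$
Since $A\ge100$, this is at most $1.1/h$ with probability tending to one as $d\to\infty$. Consequently,
$$\limsup_{d\to\infty}\ \mathbf E_\Sigma\,\mathcal B_\Sigma(n',\sigma')\le\frac{\underline h}{2h}+2e^{-h/2.2}.$$

Fix $h$ so large that part 1 holds and the right side is strictly less than $\beta$. This is possible because $1/2.2>0.4$. Then choose $\varepsilon'$ smaller than the remaining margin. For all large $d$, Theorem 1 with accuracy $\varepsilon'$, applied to each of the finitely many $\Sigma$, gives priors $R_\Sigma$ with average risk at most $\beta$. This proves part 2. ∎
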